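\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
A Short Proof that Between-Ride Routing Needs No Cycles
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A ride-hailing driver with an empty car must choose where to go until the next request arrives. Schneider, Kuan, Roozbehani and Dahleh modeled this choice as an undiscounted infinite-horizon dynamic program on a finite road network with time-invariant Poisson requests. Assuming that no road is a better place to wait than the better of its endpoints, they showed that some optimal policy is stationary, never interrupts a wait, and never revisits a node. We prove their theorem, under a slightly weaker assumption, by a single greedy induction in the manner of Dijkstra. The proof uses only the fact that a weighted average is no larger than its largest term. It needs no Bellman equation, no prior existence theorem, and no removal of cycles. Under the same assumption, it computes the policy on a network with $n$ nodes and edge set $E$ in $O(|E|+n\log n)$ operations, in place of $O(n|E|)$.
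\end{abstract}

\section{INTRODUCTION}

Drivers for ride-hailing platforms spend part of each shift without a passenger. During that time they can stay where they are, move toward better fares, or go off duty. The decision has no fixed horizon, because it ends with a request that arrives at a random time. In principle, the best plan could involve pausing at several places or circling indefinitely.

The main theorem of Schneider, Kuan, Roozbehani and Dahleh \cite{skrd} shows that neither is needed, provided that no road is a better place to wait than the better of its endpoints. One stationary policy is then optimal from every node. It sends the driver along a simple path, at the end of which the driver either waits for a request or quits. Hence $n$ decision stages suffice on a network with $n$ nodes.

In this paper, we give a two-paragraph proof of that theorem. We fix the action at one node at a time. Among all the ways of leaving the set of unfixed nodes, we pick the most profitable, and we check that no plan of any length can beat it. Every driving action that we pick leads to a node fixed earlier, so a cycle never forms.

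The proof in \cite{skrd} has three steps. It imports Bellman's equation and its optimality criterion from the theory of stochastic shortest paths \cite{bertsekas}. It then eliminates waits of finite length. Finally, it evaluates each cycle of an optimal policy, breaks the cycle at its best node, and verifies that optimality is preserved. Our induction replaces all three steps.

The closest other work that we know is by Andrews and Vladimirsky \cite{av}, who study randomly terminated motion on a graph. Their hypothesis compares each edge with waiting at its head, whereas \cite{skrd} allows either endpoint. They obtain an optimal path by compactness, reduce it to a path that ends in a simple loop, and replace the loop by a wait \cite[Lemma 6.2, Theorems 6.5 and 2.3]{av}. From this structure they derive a Dijkstra-like algorithm, which is essentially Algorithm~\ref{alg:set} below.

Thus the greedy rule is not new. It is due to Dijkstra \cite{dijkstra}, and Knuth \cite{knuth} extended it to non-additive path values. Tsitsiklis's proof of the Gittins index theorem \cite{tsitsiklis} likewise settles the best state first and proceeds by induction. Our contribution is to apply the greedy argument directly to all plans, including infinite ones. The argument then supplies the existence and structure of an optimal policy, which the earlier proofs establish before turning to an algorithm.

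Section~\ref{model} states the model and writes the profit of a plan as a weighted average. Section~\ref{results} proves the theorem. Section~\ref{sec:alg} turns the proof into an algorithm and also verifies the algorithm of \cite{skrd}. The only outside result that we use is the running time of a priority queue.

\section{Technical Model} \label{model}

This section recalls the model of \cite{skrd} and puts its objective in the form used by the proof.

\subsection{Road Network Model}

The network is a finite directed graph $G=(N,E)$ with $|N|=n$ and a loop at every node. On edge $e$, requests arrive as a Poisson process of rate $Q_e>0$, a request has expected revenue $R_e$, and the speed is $S_e\ge 0$, with $S_e=0$ on loops. Time costs $w\ge0$ per unit and distance costs $f\ge0$ per unit. These data do not change over time. At node $i$, the driver may
\begin{itemize}
\item \emph{drive} along an edge $e=(i,j)$ with $j\ne i$, which takes a given time $T_e\in(0,\infty)$;
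\item \emph{wait} on the loop $(i,i)$ for a chosen time $t\in(0,\infty]$, which we call \emph{parking} when $t=\infty$; or
\item \emph{quit}, with no further revenue or cost.
\end{itemize}
The process ends at the first request or when the driver quits.

An action of duration $t$ on edge $e$ is completed without a request with probability $p=e^{-tQ_e}$. Its expected profit is
\[
\int_0^t (R_eQ_e-w-fS_e)\,e^{-\tau Q_e}\,d\tau=(1-p)\,a_e ,
\]
where
\[
a_e=R_e-\frac{w+fS_e}{Q_e}.
\]
We call $a_e$ the \emph{yield} of the action. Quitting has $p=0$ and yield $0$. Parking at $i$ has $p=0$ and earns $s_i=a_{(i,i)}$. The better of these two options earns $b_i=\max\{0,s_i\}$.

The hypothesis of \cite{skrd} is that $R_e-w/Q_e\le\max\{s_i,s_j\}$ on every edge $e=(i,j)$. Since $fS_e\ge0$, it implies the following condition, which is all that we assume:
\begin{equation} \label{assume}
a_{(i,j)}\le\max\{b_i,b_j\}\qquad\text{for all }(i,j)\in E .
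\end{equation}

\subsection{Policies and Routes}

The objective is the limit, as $H\to\infty$, of the expected profit of the first $H$ stages. A policy may depend on the stage and the history. It is \emph{stationary} if its action depends only on the current node.

Each action has at most one outcome in which the process continues. From a given starting node, a deterministic policy therefore amounts to a \emph{route} $\rho=(u_0,u_1,\dots)$, the sequence of actions taken while no request arrives. A route ends when it parks or quits, and it is infinite otherwise.

Let $u_k$ have yield $a_k$ and continuation probability $p_k$. Stage $k$ is reached with probability $P_k=p_0\cdots p_{k-1}$, where $P_0=1$, so the route earns
\begin{equation} \label{average}
J(\rho)=\sum_{k}(P_k-P_{k+1})\,a_k .
\end{equation}
The weights are nonnegative and sum to at most $1$, and the yields are bounded, so the series converges absolutely. Splitting it at any stage $K$ of the route gives
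\begin{equation} \label{split}
J(\rho)=\sum_{k<K}(P_k-P_{k+1})\,a_k+P_K\,J(u_K,u_{K+1},\dots).
\end{equation}
The weights on the right of \eqref{split} sum to exactly $1$.

A randomized policy is a mixture of routes and cannot earn more than their supremum. The optimal value $J^*(i)$ is thus the supremum of $J(\rho)$ over routes from $i$. A policy is \emph{optimal from $i$} if it earns $J^*(i)$ when started there.

\section{Results} \label{results}

The following statement contains both Propositions 1 and 2 of \cite{skrd}.

\begin{proposition} \label{main}
Assume \eqref{assume}. There are an ordering $z_1,\dots,z_n$ of the nodes and a stationary policy $\mu$, optimal from every node, such that at each $z_r$ the policy quits, parks, or drives to some $z_\ell$ with $\ell<r$. In particular, $\mu$ never waits for a finite time and never visits a node twice.
\end{proposition}

\begin{proof}
We list the nodes and define $\mu$ one node at a time, keeping $\mu$ optimal from every listed node. Let $U\neq\emptyset$ be the set of unlisted nodes; initially $U=N$. An \emph{exit} is an action at a node of $U$ that quits, parks, or drives to a node outside $U$. Its \emph{value} is the expected profit of taking it and following $\mu$ afterwards. There are finitely many exits. Choose one of greatest value $v$, say at node $z$, list $z$ next, and let $\mu(z)$ be this exit. Then $\mu$ earns $v$ from $z$, and it remains to show that $J(\rho)\le v$ for every route $\rho$ from $z$.

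Quitting and parking are exits, so $v\ge b_i\ge0$ for all $i\in U$. Until it takes an exit, $\rho$ uses only edges, possibly loops, with both ends in $U$. By \eqref{assume}, all their yields are at most $v$. If $\rho$ never takes an exit, then \eqref{average} and $v\ge0$ give $J(\rho)\le v$. Otherwise, let $u_K$ be its first exit. Since $\mu$ is optimal from the nodes outside $U$, the tail $(u_K,u_{K+1},\dots)$ earns at most the value of $u_K$, which is at most $v$. Now \eqref{split} gives $J(\rho)\le v$.
\end{proof}

The finite-horizon form of the theorem \cite[Eq.~(17)]{skrd} follows at once. The policy $\mu$ ends within $n$ stages, and any plan for $H$ stages extends to a route with the same profit by quitting afterwards. For every $H\ge n$, the $H$-stage problem therefore has optimal value $J^*$ and is solved by $\mu$.

The proof does not assume that every policy terminates. Indeed, a driver who waits for time $2^{-k}$ at stage $k$ has a positive probability of being unmatched after every stage. Such policies, and the infinite choice of waiting times, require extra care if one appeals to the theory of stochastic shortest paths with finitely many actions. Here they are covered by the case in which no exit is taken.

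Condition \eqref{assume} cannot simply be dropped, as an example like that of \cite[Fig.~1]{av} shows. Take two nodes whose loops have yield $1$, joined in both directions by edges of yield $2$. By \eqref{average}, driving back and forth forever earns $2$, while every route that parks or quits earns less.

\section{Path-Finding Algorithm} \label{sec:alg}

This section gives two ways to compute an optimal policy. For an edge $e$ that is not a loop, let $p_e=e^{-T_eQ_e}\in(0,1)$ and
\[
F_e(y)=(1-p_e)\,a_e+p_e\,y .
\]
This is the profit of driving along $e$ and then following a route that earns $y$. It is strictly increasing in $y$.

Both algorithms keep a label $V(i)$ and a pointer $\mathrm{next}(i)$ at each node. Initially $V(i)=b_i$ and the pointer is empty. An empty pointer tells the driver to park if $s_i\ge0$ and to quit otherwise. To \emph{relax} an edge $e=(i,j)$ with $i\neq j$ is to test whether $F_e(V(j))>V(i)$ and, if so, to set $V(i)\gets F_e(V(j))$ and $\mathrm{next}(i)\gets j$.

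Algorithm~\ref{alg:set} carries out the proof of Proposition~\ref{main}. Algorithm~\ref{alg:pass} is the Bellman--Ford scheme of \cite{skrd}.\footnote{The pseudocode in \cite{skrd} starts from $V(i)=s_i$. We start from $b_i$ to include the option of quitting, which is part of their model. The two choices agree when every $s_i\ge0$.}

\begin{algorithm}[H]
\caption{- Settle the nodes greedily.}\label{alg:set}
\begin{algorithmic}[1]
\small
\State $U\gets N$
\While{$U\ne\emptyset$}
\State remove from $U$ a node $z$ with the largest label
\For{$(i,z)\in E$ with $i\in U$}
\State relax $(i,z)$
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{- Make $n-1$ passes over the edges.}\label{alg:pass}
\begin{algorithmic}[1]
\small
\For{$r:=1$ \textbf{to} $n-1$}
\For{$(i,j)\in E$ with $i\ne j$}
\State relax $(i,j)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Correctness}

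\begin{proposition} \label{correct}
Assume \eqref{assume}. Each algorithm ends with $V=J^*$, and its pointers define a stationary policy that has no cycles and is optimal from every node.
\end{proposition}

\begin{proof}
In Algorithm~\ref{alg:set}, at the start of each iteration and for each $i\in U$, the label $V(i)$ is the greatest value of an exit at $i$, and the pointer records such an exit. This holds initially. If it holds at some iteration, then the node $z$ and its pointer are a valid choice in the proof of Proposition~\ref{main}, so $V(z)=J^*(z)$. The only new exits are the edges $(i,z)$ with $i\in U$. Their values are $F_{(i,z)}(V(z))$, and these are exactly the edges relaxed. The algorithm therefore builds a policy as in Proposition~\ref{main}.

In Algorithm~\ref{alg:pass}, labels never decrease and each label is the profit of some route, so $V\le J^*$ throughout. We show by induction on $r$ that $V(z_r)=J^*(z_r)$ after $r-1$ passes. If $\mu$ quits or parks at $z_r$, as it must for $r=1$, this holds from the start. Otherwise $\mu$ drives along some $e=(z_r,z_\ell)$ with $\ell<r$, and $J^*(z_r)=F_e(J^*(z_\ell))$. The label of $z_\ell$ is correct after $r-2$ passes, and the next pass relaxes $e$.

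Finally, suppose that Algorithm~\ref{alg:pass} ends with $\mathrm{next}(i)=j$. Put $e=(i,j)$, and let $y$ be the label of $j$ at the last update of $i$. Then
\[
J^*(i)=F_e(y)\le F_e(J^*(j))\le J^*(i),
\]
so $y=J^*(j)$. Thus $j$ received its final label before $i$ did, and the pointers cannot form a cycle. Moreover, $J^*(i)=F_e(J^*(j))$ along each pointer, and $J^*(i)=b_i$ wherever the pointer is empty. Following the pointers therefore earns $J^*$.
\end{proof}

We count each arithmetic operation, comparison and exponential as one step. Algorithm~\ref{alg:pass} takes $O(n|E|)$ steps. Algorithm~\ref{alg:set} makes $n$ insertions, $n$ extractions and at most $|E|$ label increases in a priority queue. A Fibonacci heap performs an extraction in $O(\log n)$ amortized time and each of the other operations in $O(1)$ amortized time \cite{ft}, for a total of $O(|E|+n\log n)$. On networks of bounded degree, this lowers the $O(n^2)$ bound of \cite{skrd} to $O(n\log n)$.

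\section{Conclusion}

This paper proves the structure theorem for between-ride routing by one induction. Under \eqref{assume}, no route that starts in the set of unsettled nodes can earn more than the best immediate exit from that set. Choosing this exit repeatedly gives existence, stationarity, uninterrupted waiting and the absence of cycles together.

The argument relies on data that are constant in time and unaffected by the driver's choices. It does not address changing demand or competition among drivers. Our running times are worst-case bounds, and we have not repeated the experiments of \cite{skrd} on city road networks.

\end{document}
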